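# A short proof of convergence and coverage rates for small area prediction intervals with a noisy covariate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Datta, Delaigle, Hall and Wang (2018) constructed prediction intervals in a Fay-Herriot model with a contaminated covariate, using a deconvolution kernel of order $\ell$ and a bandwidth $h$. Their theory assumes normal random effects and sampling errors, and ordinary smooth measurement errors. It reports different rates according as the observed covariate value $w$ is zero or not. Under their assumptions, we replace their proofs by a short argument based on Plancherel's identity, valid at every $w$ where the observed covariate has positive density. The conditional distribution and quantile estimators converge at the rate $(nh)^{-1/2}+h^\ell$, uniformly on compact sets of the remaining arguments. Under their bandwidth condition the coverage error is $O(n^{-1/2}+h^\ell)$, which proves their coverage theorem in full and improves it at $w=0$. The faster estimation rates that they state for $w\neq0$ are false in general. We derive the limit distribution and give a counterexample that satisfies all their conditions.

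**Keywords:** Coverage error; deconvolution; Fay-Herriot model; Plancherel's identity; Sobolev inequality.

## 1 Introduction

When a survey collects few observations in an area, the direct estimate for that area can be improved by regression on auxiliary variables, as in the model of Fay and Herriot (1979). Often the auxiliary variables are themselves estimates, and Ybarra and Lohr (2008) showed that neglecting their error can undo the improvement. Datta, Delaigle, Hall and Wang (2018), referred to below as DDHW, constructed prediction intervals that allow for this error. They estimate the density of the true covariate by the method of Carroll and Hall (1988) and Stefanski and Carroll (1990), and use quantiles of the resulting conditional distribution of the area mean.

Theorems 1 and 2 of DDHW concern the estimated distribution function and its quantiles. They give the rate $(nh)^{-1/2}+h^\ell$ when the observed covariate value $w$ is zero, and $n^{-1/2}+h^\ell$ otherwise, with a small power of $n$ lost in the uniform versions. Their final result, Theorem 3, gives the same two rates for the coverage error. The proofs involve a five-step analysis of oscillatory double integrals, Rosenthal's inequality on a lattice, rates for derivatives of the estimator, and second-order expansions of the quantile. We know of no other proof.

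We give a short, self-contained proof of their Theorem 3 for all $w$, and of their Theorems 1 and 2(ii) for $w=0$, each in a stronger form. The case $w\neq0$ of Theorems 1 and 2(ii) cannot be proved, because it is false. There is a simple reason to expect this. Adding a constant to the covariate, and adjusting the intercept, moves $w$ without changing the estimator or its target, so the origin cannot be special. We show that the rate stated for $w=0$ holds for all $w$, and in general cannot be improved for this estimator. We do not reprove the second-order quantile expansion and derivative bounds of DDHW (their Theorems 2(i) and 5), which our argument does not need.

Several ingredients come from earlier work. Our Lemma 1 is the usual variance bound for a linear functional of a deconvolution estimator; see Butucea and Comte (2009, Proposition 2.1) for the spectral cut-off version. Söhl and Trabs (2012) obtained uniform results for smoother functionals by empirical process methods. We obtain uniformity from the elementary one-dimensional Sobolev inequality. The bias calculation is that of DDHW, as is the observation that the linear stochastic term has no effect on coverage. The simplification comes from applying the variance bound to a single random Fourier transform. One norm of that transform then controls the stochastic error for all arguments and all nearby parameter values at once.

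Section 2 describes the model and estimators, Section 3 states the results, and Section 4 contains the proofs. Parameter estimation is treated in Appendix A. Appendix B compares our conditions with those of DDHW, and Appendix C gives the counterexample. References to numbered items of DDHW follow their accepted manuscript.

## 2 Model and estimators

### 2.1 Model and data

The observations are $(Q_j,W_j,Y_j)$, for $1\le j\le n$, where

$$Y_j=T_j+\epsilon_j,\qquad T_j=\beta_0+\beta_1X_j+\beta_2^{\rm T}Q_j+V_j,\qquad W_j=X_j+U_j. \tag{2.1}$$

All the variables $Q_j,U_j,V_j,X_j,\epsilon_j$ are independent. The $Q_j$ are identically distributed $p$-vectors, the $X_j$ have an unknown density $f_X$, and the $U_j$ have a known symmetric density $f_U$. As in the theory of DDHW, $V_j\sim N(0,\sigma_V^2)$ and $\epsilon_j\sim N(0,\tau_j)$, with the $\tau_j$ known and bounded. Put $\theta=(\beta_0,\beta_1,\beta_2,\sigma_V^2)$, and let $\hat\theta$ be the moment estimator used by DDHW, which is recalled in Appendix A.

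A further area $(T,Q,W,Y)$ follows (2.1), independently of the sample, with known sampling variance $\tau>0$. The aim is to predict $T$ given $(Q,W,Y)=(q,w,y)$. Throughout, $w$ is a fixed number with $f_W(w)=\int f_U(w-x)f_X(x)\,dx>0$, which is needed for the conditional distribution below to be defined. Dependence on $(q,w,y)$ is suppressed in the notation.

### 2.2 Prediction intervals

Let $\mathcal N(\cdot\,;\sigma^2)$ be the $N(0,\sigma^2)$ density. For a parameter value $\vartheta=(b_0,b_1,b_2,\sigma^2)$, a bounded or integrable function $f$, and $-\infty<t\le\infty$, define

$$g(t,x;\vartheta)=\int_{-\infty}^t\mathcal N(y-s;\tau)\,\mathcal N(s-b_0-b_1x-b_2^{\rm T}q;\sigma^2)\,ds,$$

$$\Psi(t;\vartheta,f)=\int g(t,x;\vartheta)\,f_U(w-x)\,f(x)\,dx.$$

By Bayes' formula, the distribution function of $T$ given $(Q,W,Y)=(q,w,y)$ is

$$F(t)=\Psi(t;\theta,f_X)/m,\qquad m=\Psi(\infty;\theta,f_X).$$

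Both $m$ and $F'(t)$ are positive and continuous in $(t,q,y)$. They are therefore bounded away from zero on compact sets.

Let $\phi_U$ be the characteristic function of $U$, and let $\phi_K(t)=\int e^{itu}K(u)\,du$ for a real kernel $K$. The estimators at (2.3) and (2.7) of DDHW are

$$\hat f_X(x)=\frac1{2\pi n}\sum_{j=1}^n\int e^{it(x-W_j)}\frac{\phi_K(ht)}{\phi_U(t)}\,dt,\qquad \hat F(t)=\frac{\Psi(t;\hat\theta,\hat f_X)}{\Psi(\infty;\hat\theta,\hat f_X)}. \tag{2.2}$$

For $0<\alpha<1$, let $t_\alpha$ solve $F(t)=\alpha$, and let $\hat t_\alpha$ solve $\hat F(t)=\alpha$. We keep the convention of DDHW that, among several solutions, $\hat t_\alpha$ is one nearest to $t_\alpha$. On samples where an estimator is undefined, it may be given any value. The interval $(-\infty,\hat t_\alpha]$ has nominal coverage $\alpha$.

## 3 Theoretical properties

### 3.1 Conditions

Let $\mathcal S\subset\mathbb R$ and $\mathcal A\subset(0,1)$ be arbitrary compact sets, and let $\mathcal C$ be an arbitrary compact set of values of $(q,y)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on these sets, on $w$, on $K$ and on the model, but not on $n$ or the sample.

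Put $\lambda(u\mid t)=\Psi\{t;\theta,f_X(\cdot-u)\}$. For an integer $\ell\ge1$, we assume the following.

**(C1)** For some $\gamma>1$ and all $t$, $\ \phi_U(t)\ge c(1+|t|)^{-\gamma}$ and $\phi_U(t)+|\phi_U'(t)|\le C(1+|t|)^{-\gamma}$.

**(C2)** $Q$, $U$ and $X$ have finite fourth moments, $\sigma_V^2>0$, and $M=E\{(1,X,Q^{\rm T})^{\rm T}(1,X,Q^{\rm T})\}$ is nonsingular.

**(C3)** $\phi_K$ is real and compactly supported, and $\int(1+|u|)^\ell|K(u)|\,du<\infty$. The moments $\kappa_j=\int u^jK(u)\,du$ satisfy $\kappa_0=1$ and $\kappa_j=0$ for $1\le j<\ell$. Also, $h\to0$ and $nh\to\infty$.

**(C4)** On a neighbourhood of $u=0$, $\lambda(u\mid t)$ has $\ell$ derivatives in $u$, bounded uniformly in $t\in\mathcal S\cup\{\infty\}$ and $(q,y)\in\mathcal C$.

One statement uses a further restriction on the bandwidth:

**(C5)** $\int E(\hat f_X^2)=O(h^{-1})$.

The assumptions of Theorem 1 of DDHW imply (C1)–(C4), and those of their Theorem 3 also imply (C5); see Appendix B. By Fourier inversion, $f_U$, $f_W$ and $K$ can be taken bounded and continuous, with $K$ even. Without loss of generality, $h\le1$.

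### 3.2 Consistency of the conditional distribution estimator

Define the bias constant

$$\mu(t)=\frac{\kappa_\ell}{\ell!\,m}\big\{\lambda^{(\ell)}(0\mid t)-F(t)\,\lambda^{(\ell)}(0\mid\infty)\big\}.$$

**Theorem 1.** *Under* (C1)–(C4),

$$\sup_{t\in\mathcal S,\,(q,y)\in\mathcal C}|\hat F(t)-F(t)|=O_p\{(nh)^{-1/2}+h^\ell\}.$$

*For fixed $(t,q,y)$, moreover, $\hat F(t)-F(t)=\mu(t)h^\ell+O_p\{(nh)^{-1/2}\}+o_p(h^\ell)$.*

At $w=0$ this contains both parts of Theorem 1 of DDHW, including their bias constant. No power of $n$ is lost in the uniform bound.

### 3.3 Properties of the quantile estimators

**Theorem 2.** *Under* (C1)–(C4),

$$\sup_{\alpha\in\mathcal A,\,(q,y)\in\mathcal C}|\hat t_\alpha-t_\alpha|=O_p\{(nh)^{-1/2}+h^\ell\}.$$

### 3.4 Properties of the prediction intervals

As at (H.4) of DDHW, the coverage probability is conditional on the observations from the new area and is averaged over the sample. It is thus nonrandom.

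**Theorem 3.** *Under* (C1)–(C4), *uniformly in $\alpha\in\mathcal A$ and $(q,y)\in\mathcal C$,*

$$P(T\le\hat t_\alpha\mid Q=q,W=w,Y=y)=\alpha+O\{(nh)^{-1}+n^{-1/2}+h^\ell\}.$$

*If* (C5) *also holds, the remainder is $O(n^{-1/2}+h^\ell)$.*

The last bound is the one in Theorem 3 of DDHW when $w\ne0$. When $w=0$, it improves their bound $O\{(nh)^{-1/2}+h^\ell\}$.

### 3.5 Exact rates and the case $w\neq0$

The next result is not needed for Theorems 1–3. It shows that $\hat F$ fluctuates like the ordinary kernel estimator $\tilde f_W(w)=(nh)^{-1}\sum_jK\{(w-W_j)/h\}$. Put

$$a(t)=\{g(t,w;\theta)-F(t)\,g(\infty,w;\theta)\}/m,\qquad \nu^2=f_W(w)\int K^2>0.$$

**Theorem 4.** *Assume* (C1)–(C4), *and that $|t|^\gamma\phi_U(t)$ converges as $|t|\to\infty$. Fix $t$, $q$, $y$ and $\alpha$.*

*(i) We have*

$$\hat F(t)-F(t)=a(t)\{\tilde f_W(w)-E\tilde f_W(w)\}+\mu(t)h^\ell+o_p\{(nh)^{-1/2}+h^\ell\}.$$

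*(ii) If $nh^{2\ell+1}\to0$, then, in distribution,*

$$(nh)^{1/2}\{\hat F(t)-F(t)\}\to N\{0,a(t)^2\nu^2\},\qquad (nh)^{1/2}(\hat t_\alpha-t_\alpha)\to N\{0,a(t_\alpha)^2\nu^2/F'(t_\alpha)^2\}.$$

*(iii) If $\beta_1\ne0$, the real zeros of the function $a$ are isolated.*

In part (ii), $n^{-1/2}+h^\ell=o\{(nh)^{-1/2}\}$. So when $\beta_1\neq0$ and $nh^{2\ell+1}\to0$, the bound $\hat F(t)-F(t)=O_p(n^{-1/2}+h^\ell)$ fails for all $t$ outside a discrete set, whether or not $w=0$. Appendix C gives an instance satisfying every condition of DDHW, and locates the faulty step in their proof.

## 4 Technical arguments

### 4.1 Two lemmas

Taking expectations in (2.2) gives $E\hat f_X=f_h$, where $f_h(x)=\int K(u)f_X(x-hu)\,du$. Put $\xi=\hat f_X-f_h$. For each $n$, $|\xi|$ is bounded by a nonrandom constant, which justifies the uses of Fubini's theorem below.

**Lemma 1.** *Assume* (C1) *and* (C3). *If $\psi$ is integrable and $\chi(t)=\int e^{itx}\psi(x)\,dx$, then*

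$$E\Big|\int\psi\,\xi\Big|^2\le\frac{\|f_W\|_\infty}{2\pi n}\int\Big|\frac{\chi(t)}{\phi_U(t)}\Big|^2\phi_K(ht)^2\,dt.$$

*Proof.* By (2.2), $\int\psi\hat f_X=n^{-1}\sum_jG(W_j)$, where

$$G(z)=\frac1{2\pi}\int e^{-itz}\,\frac{\chi(t)}{\phi_U(t)}\,\phi_K(ht)\,dt. \tag{4.1}$$

The variance of this average is at most $n^{-1}\|f_W\|_\infty\int|G|^2$. Now apply Plancherel's identity. ∎

Let $\delta=\min(\|\hat\theta-\theta\|,1)$. Since $\hat\theta$ is a locally smooth function of sample moments,

$$E\delta\le Cn^{-1/2}; \tag{4.2}$$

the details are in Appendix A. Put $d=\min(\sigma_V^2,1)/2$. Define the total error, its stochastic part and its bias by

$$\Delta(t)=\Psi(t;\hat\theta,\hat f_X)-\Psi(t;\theta,f_X),\qquad S(t)=\Psi(t;\theta,\xi),\qquad B(t)=\Psi(t;\theta,f_h-f_X).$$

Note that $ES(t)=0$.

**Lemma 2.** *Assume* (C1)–(C4). *There is a random variable $Z\ge0$, with $EZ^2\le C(nh)^{-1}$, such that the following hold for all $(q,y)\in\mathcal C$.*

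*(a) $|S(t)|\le CZ$ for $t\le\infty$, and $|S(t)-S(t')|\le CZ|t-t'|$ for real $t,t'$.*

*(b) If $\delta\le d$, then $|\Delta(t)-S(t)-B(t)|\le C(Z^2+\delta)$ for $t\le\infty$.*

*(c) For $t\in\mathcal S\cup\{\infty\}$, $|B(t)|\le Ch^\ell$, and $h^{-\ell}B(t)\to\kappa_\ell\lambda^{(\ell)}(0\mid t)/\ell!$ pointwise.*

*Proof. Step 1: Construction of $Z$.* Let

$$D(v)=\int e^{iv(x-w)}f_U(w-x)\,\xi(x)\,dx.$$

This function is continuously differentiable, because $E|U|<\infty$. Both $D(v)$ and $D'(v)$ have the form $\int\psi\,\xi$, with $\chi(t)=e^{itw}\phi_U(t+v)$ and $\chi(t)=e^{itw}\phi_U'(t+v)$, respectively. Thus $w$ enters only through a factor of modulus one. By (C1) and the inequality $1+|t|\le(1+|t+v|)(1+|v|)$, in both cases $|\chi/\phi_U|\le C(1+|v|)^\gamma$. Lemma 1 gives

$$E\{|D(v)|^2+|D'(v)|^2\}\le C(1+|v|)^{2\gamma}(nh)^{-1}. \tag{4.3}$$

Hence $EZ^2\le C(nh)^{-1}$, where

$$Z^2=\int\{|D(v)|^2+|D'(v)|^2\}\,e^{-2|v|}\,dv.$$

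We have $|D(v)|\le\int_v^{v+1}(|D|+|D'|)$ and $D(v)-D(v')=\int_{v'}^vD'$. By the Cauchy-Schwarz inequality, for every $R\geq 0$ and $|v|,|v'|\le R$,

$$|D(v)|\le Ce^RZ,\qquad |D(v)-D(v')|\le e^RZ\,|v-v'|^{1/2}. \tag{4.4}$$

*Step 2: Proof of (a) and (b).* Writing the second normal density in $g$ as a Fourier integral gives

$$\Psi(t;\vartheta,\xi)=\int_{-\infty}^t\mathcal N(y-s;\tau)H(s;\vartheta)\,ds,\qquad H(s;\vartheta)=\frac1{2\pi}\int k(u,s;\vartheta)\,D(b_1u)\,du, \tag{4.5}$$

where $k(u,s;\vartheta)=\exp\{-iu(s-b_0-b_1w-b_2^{\rm T}q)-\sigma^2u^2/2\}$.

On the ball $\|\vartheta-\theta\|\le d$, the function $k$ and its gradient in $\vartheta$ are bounded by $C(1+u^2)\exp(-\sigma_V^2u^2/4)$, uniformly in $s$. Apply (4.4) with $v=b_1u$, $v'=\beta_1u$ and $R=(|\beta_1|+1)|u|$. The Gaussian factor makes the resulting integrals over $u$ finite. So, for all real $s$ and all $\vartheta$ in the ball,

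$$|H(s;\theta)|\le CZ,\qquad |H(s;\vartheta)-H(s;\theta)|\le CZ\,\|\vartheta-\theta\|^{1/2}. \tag{4.6}$$

The first bound and (4.5) give (a).

For (b), linearity of $\Psi$ in $f$ gives

$$\Delta(t)-S(t)-B(t)=\{\Psi(t;\hat\theta,\xi)-\Psi(t;\theta,\xi)\}+\{\Psi(t;\hat\theta,f_h)-\Psi(t;\theta,f_h)\}.$$

The bounds (4.6) hold for every sample, so they apply at $\vartheta=\hat\theta$ when $\delta\le d$. The first difference is therefore at most $CZ\delta^{1/2}\le C(Z^2+\delta)$ in absolute value. Next, $f_U$ is bounded, and $\|\nabla_\vartheta g(t,x;\vartheta)\|\le C(1+|x|)$ on the ball. The second difference is therefore bounded by

$$C\delta\int(1+|x|)\,|f_h(x)|\,dx\le C\delta\int(1+E|X|+h|u|)\,|K(u)|\,du\le C\delta.$$

*Step 3: Proof of (c).* Let $r(u)=\lambda(u\mid t)-\sum_{j=0}^{\ell-1}\lambda^{(j)}(0\mid t)\,u^j/j!$. By (C3),

$$B(t)=\int K(u)\{\lambda(hu\mid t)-\lambda(0\mid t)\}\,du=\int K(u)\,r(hu)\,du.$$

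We have $|r(u)|\le C|u|^\ell$ for all $u$. Near zero this follows from (C4), and elsewhere it holds because $\lambda$ and the Taylor coefficients are bounded. Hence $|B(t)|\le Ch^\ell$. Since $r(u)/u^\ell\to\lambda^{(\ell)}(0\mid t)/\ell!$ as $u\to0$, the limit follows by dominated convergence. ∎

### 4.2 Proof of Theorem 1

Put $\rho=Z+\delta+h^\ell$, so that $\rho=O_p\{(nh)^{-1/2}+h^\ell\}$. Let $\mathcal E=\{\rho\le\eta\}$ for a small constant $\eta\in(0,d]$. Then $P(\mathcal E)\to1$.

On $\mathcal E$, Lemma 2 gives $|\Delta(t)|\le C\rho$ for $t\in\mathcal S\cup\{\infty\}$, with $C$ independent of $\eta$. Choose $\eta$ so small that $|\Delta(\infty)|\le m/2$ on $\mathcal E$. The identity

$$\hat F(t)-F(t)=\frac{\Delta(t)-F(t)\Delta(\infty)}{m+\Delta(\infty)} \tag{4.7}$$

then shows that, on $\mathcal E$ and for a constant $C_1$,

$$\sup_{t\in\mathcal S,\,(q,y)\in\mathcal C}|\hat F(t)-F(t)|\le C_1\rho. \tag{4.8}$$

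This proves the first assertion.

Next put $L(t)=\{S(t)-F(t)S(\infty)\}/m$, so that $EL(t)=0$ and $|L(t)|\le CZ$. Since $Z^2+\delta=o_p\{(nh)^{-1/2}\}$, substituting Lemma 2(b) and (c) into (4.7) gives

$$\hat F(t)-F(t)=L(t)+\mu(t)h^\ell+o_p\{(nh)^{-1/2}+h^\ell\}. \tag{4.9}$$

This proves the second assertion. ∎

### 4.3 Proof of Theorem 2

The quantile $t_\alpha$ is continuous in $(\alpha,q,y)$. We may therefore take $\mathcal S$ to be a compact interval containing $[t_\alpha-1,t_\alpha+1]$ for all $\alpha\in\mathcal A$ and $(q,y)\in\mathcal C$. On $\mathcal S$ we have $F'\ge c_1>0$. Decrease $\eta$ so that $C_1\eta\le c_1$. By (4.8), on $\mathcal E$,

$$\hat F(t_\alpha-C_1\rho/c_1)\le\alpha\le\hat F(t_\alpha+C_1\rho/c_1).$$

As $\hat F$ is continuous, it takes the value $\alpha$ between these two points. Thus, on $\mathcal E$,

$$\hat t_\alpha\in\mathcal S,\qquad|\hat t_\alpha-t_\alpha|\le C_1\rho/c_1, \tag{4.10}$$

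which proves the theorem. ∎

### 4.4 Proof of Theorem 3

Keep $\mathcal S$ and $\mathcal E$ as in Section 4.3. The new area is independent of the sample, so the coverage probability equals $E\{F(\hat t_\alpha)\}$. We claim that, for every sample,

$$|F(\hat t_\alpha)-\alpha+L(t_\alpha)|\le C(Z^2+\delta+h^\ell). \tag{4.11}$$

On $\mathcal E$, the equation $\hat F(\hat t_\alpha)=\alpha$ can be written as

$$m\{F(\hat t_\alpha)-\alpha\}=\alpha\Delta(\infty)-\Delta(\hat t_\alpha).$$

By Lemma 2 and (4.10), the right side differs from $\alpha S(\infty)-S(t_\alpha)=-mL(t_\alpha)$ by at most $C(Z^2+\delta+h^\ell+Z\rho)$. Since $Z\le1$ on $\mathcal E$, we have $Z\rho\le Z^2+\delta+h^\ell$, and (4.11) follows.

Off $\mathcal E$, one of $Z$, $\delta$ and $h^\ell$ exceeds $\eta/3$, so $Z^2+\delta+h^\ell\ge\eta^2/9$. The left side of (4.11) is at most $1+CZ\le C(1+Z^2)$, so the claim holds there too.

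Taking expectations in (4.11), and using $EL(t_\alpha)=0$, $EZ^2\le C(nh)^{-1}$ and (4.2), proves the first assertion.

For the second, note that $E|n^{-1}\sum_je^{itW_j}|^2\ge n^{-1}$. By Plancherel's identity and (C1),

$$\int E(\hat f_X^2)\ge\frac1{2\pi n}\int\frac{\phi_K(ht)^2}{\phi_U(t)^2}\,dt\ge c\,n^{-1}h^{-2\gamma-1}.$$

Hence (C5) implies $h^{-2\gamma}=O(n)$. As $\gamma>1$, it follows that $(nh)^{-1}=O(n^{-1/2})$. ∎

### 4.5 Proof of Theorem 4

*Step 1: Proof of (i).* For $D(0)$ we have $\chi(t)/\phi_U(t)=e^{itw}$. By (4.1), therefore,

$$D(0)=\tilde f_W(w)-E\tilde f_W(w).$$

Lemma 1 also gives

$$nh\,E|D(v)-D(0)|^2\le C\int\Big|\frac{\phi_U(v+t/h)}{\phi_U(t/h)}-1\Big|^2\phi_K(t)^2\,dt.$$

The ratio is at most $C(1+|v|)^\gamma$. For $t\ne0$ it tends to 1, by the additional assumption on $\phi_U$. So the left side tends to zero for each $v$, and is bounded by $C(1+|v|)^{2\gamma}$.

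Replacing $D(\beta_1u)$ by $D(0)$ in (4.5) turns $S(t)$ into $g(t,w;\theta)D(0)$. By dominated convergence, for $t\le\infty$,

$$E|S(t)-g(t,w;\theta)D(0)|\le\frac1{2\pi}\int e^{-\sigma_V^2u^2/2}\,E|D(\beta_1u)-D(0)|\,du=o\{(nh)^{-1/2}\}.$$

Thus $L(t)=a(t)D(0)+o_p\{(nh)^{-1/2}\}$, and (i) follows from (4.9).

*Step 2: Proof of (ii).* The variable $(nh)^{1/2}D(0)$ is a sum of independent centred terms, each bounded by $C(nh)^{-1/2}$. Its variance tends to $\nu^2$, because $f_W$ is bounded and continuous. By Lindeberg's theorem it converges in distribution to $N(0,\nu^2)$. With (i), this gives the first limit. For the second, Theorem 2 and (4.11) give

$$\{F'(t_\alpha)+o_p(1)\}(\hat t_\alpha-t_\alpha)=F(\hat t_\alpha)-\alpha=-a(t_\alpha)D(0)+o_p\{(nh)^{-1/2}\}.$$

*Step 3: Proof of (iii).* The convolution of a finite measure with a normal density is real analytic, and hence so is $a$. It suffices to show that $a$ is not identically zero. Suppose that it is. Differentiating in $t$ and cancelling $\mathcal N(y-t;\tau)$ gives, for some $c>0$ and all $z$,

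$$\mathcal N(z-\beta_1w;\sigma_V^2)=c\int\mathcal N(z-\beta_1x;\sigma_V^2)\,f_U(w-x)f_X(x)\,dx.$$

Taking Fourier transforms, $e^{iu\beta_1w}=c\int e^{iu\beta_1x}f_U(w-x)f_X(x)\,dx$ for all $u$. The left side has modulus one. Since $\beta_1\ne0$, the right side tends to zero as $u\to\infty$, by the Riemann-Lebesgue lemma. This is a contradiction. ∎

## A The parameter estimators and proof of (4.2)

Let $A_j=(1,W_j,Q_j^{\rm T})^{\rm T}$, $\sigma_U^2={\rm var}(U)$, $\Sigma_U={\rm diag}(0,\sigma_U^2,0,\ldots,0)$ and $\bar\tau=n^{-1}\sum_j\tau_j$. Write $\hat\sigma_W^2$, $\hat\sigma_Y^2$ and $\hat\Sigma_Q$ for the empirical variances and covariance matrix, with divisor $n$, and put $\hat\sigma_X^2=\max(0,\hat\sigma_W^2-\sigma_U^2)$. The estimators are

$$(\hat\beta_0,\hat\beta_1,\hat\beta_2^{\rm T})^{\rm T}=\Big(\frac1n\sum_jA_jA_j^{\rm T}-\Sigma_U\Big)^{-1}\frac1n\sum_jA_jY_j,$$

$$\hat\sigma_V^2=\max\big(0,\ \hat\sigma_Y^2-\bar\tau-\hat\beta_1^2\hat\sigma_X^2-\hat\beta_2^{\rm T}\hat\Sigma_Q\hat\beta_2\big).$$

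Let the vector $J_j$ list the entries of $A_jA_j^{\rm T}$, $A_jY_j$ and $Y_j^2-\tau_j$. The $J_j$ are independent, have a common mean $J$, and have bounded second moments by (C2). Their average therefore satisfies $E\|\bar J-J\|\le Cn^{-1/2}$.

We have $\hat\theta=\Gamma(\bar J)$ for a function $\Gamma$ that does not depend on $n$. The model gives

$$E(A_jA_j^{\rm T})-\Sigma_U=M,\qquad E(A_jY_j)=M(\beta_0,\beta_1,\beta_2^{\rm T})^{\rm T},$$

$${\rm var}(Y_j)-\tau_j=\beta_1^2{\rm var}(X)+\beta_2^{\rm T}{\rm var}(Q)\beta_2+\sigma_V^2,$$

so $\Gamma(J)=\theta$. Since $M$ is nonsingular and ${\rm var}(X)$ and $\sigma_V^2$ are positive, $\Gamma$ is smooth near $J$. Hence $\delta\le C\|\bar J-J\|$ when $\bar J$ lies in a fixed small ball about $J$. Outside that ball the same inequality holds, with a larger constant, because $\delta\le1$. Taking expectations gives (4.2).

## B Discussion of the conditions in Section 3.1

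In this appendix and the next, (3.1)–(3.6) denote the conditions of DDHW.

Their (3.1)(ii) and (iv) require that $\phi_U$ be real and nonvanishing, and that, for an integer $r\ge1$, the function $\beta(t)=t^{2r}\phi_U(t)$ have a bounded derivative and a positive limit at infinity. Hence $\phi_U(t)\asymp(1+|t|)^{-2r}$. Also $|\phi_U'|\le E|U|$, and for $|t|\ge1$,

$$\phi_U'(t)=t^{-2r}\beta'(t)-2r\,\phi_U(t)/t.$$

So (C1) holds with $\gamma=2r$, as does the additional assumption of our Theorem 4.

Condition (C2) is the hypothesis of their Theorem 4, which is assumed in their Theorems 1 and 2. For their Theorem 3 the moments are supplied by (3.6)(c). The rest of (C2) is implicit there, since without it $\hat\theta$ or the density of $V$ is undefined.

Condition (C3) is their (3.5) together with part of (3.1)(ii). Their functions $\psi_1$ and $\psi_2$ are $g(t,x;\theta)f_U(w-x)$ and $g(\infty,x;\theta)f_U(w-x)$, so (C4) is their (3.3). Finally, (3.6) requires $\int E(\hat f_X^2)=O(n^a)$ and $n^{a+\varepsilon}h=O(1)$ for some $a\ge0$ and $\varepsilon>0$, which implies (C5).

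Our proofs do not use (3.1)(i), (3.1)(iii), (3.2), (3.4), or moments beyond the fourth.

## C A counterexample to the estimation rates stated for $w\ne0$

Let $X$, $Q$, $V$ and all sampling errors be standard normal, let $f_U(u)=e^{-|u|}/2$, and let $(\beta_0,\beta_1,\beta_2)=(0,1,0)$. Let $\phi_K$ be real, even, infinitely differentiable, compactly supported, and equal to $1-t^4$ near zero. Take $\ell=4$, $h=n^{-1/5}$ and any $w\neq0$. We check the conditions of DDHW with $r=1$.

The moment and nonsingularity conditions, (3.5), and the requirements on $\phi_K$ and $\phi_U$ in (3.1)(ii) are immediate. The decay conditions (3.1)(iii) and (iv) hold because $\phi_U(t)=(1+t^2)^{-1}$ and $Ee^{itW}=e^{-t^2/2}\phi_U(t)$. The smoothness conditions (3.3) and (3.4) on $\lambda$ follow by differentiating the normal density $f_X$ under the integral. Condition (3.6) holds with $a=0$, since $\int E(\hat f_X^2)=O(1+n^{-1}h^{-5})=O(1)$.

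The remaining conditions concern $\psi=gf$, where $g(x)=g(t,x;\theta)$ with $t\le\infty$, and $f(x)=f_U(w-x)$. The function $g$ is positive, and it and its derivatives of each order are bounded uniformly in $(t,q,y)$. So $\psi'$ has a jump at $w$, and elsewhere is smooth with exponentially decaying derivatives. This gives (3.1)(i). Since $f-f''$ is the unit mass at $w$, the Fourier transform $\chi$ of $\psi$ satisfies

$$\frac{\chi(u)}{\phi_U(u)}=(1+u^2)\chi(u)=g(w)e^{iuw}-\int e^{iux}(2g'f'+g''f)(x)\,dx.$$

This ratio and its derivative are uniformly bounded, which gives (3.2) and the rest of (3.1)(ii).

Now $nh^{2\ell+1}\to0$ and $\beta_1\ne0$. By Theorem 4, $n^{2/5}\{\hat F(t)-F(t)\}$ has a nondegenerate normal limit for all $t$ outside a discrete set. The same is true of $n^{2/5}(\hat t_\alpha-t_\alpha)$ when $t_\alpha$ is outside that set. For this example, Theorem 1(i) of DDHW asserts the rate $n^{-1/2}$, and their Theorems 1(ii) and 2(ii) assert $n^{-(1-\eta)/2}$ for every $\eta>0$. All three assertions therefore fail.

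The error is in Step 5 of their Appendix F. The term $R_{64}(h)$ there is an integral over $1<|t_1|<1/h$, and is said to be $O(1)$ on the strength of bounds on its factors. Those bounds give only $O(h^{-1})$. The oscillation of the integrand does not repair this, since the two oscillating factors, $\xi_2(t_1w)$ and $\rho'_{j_2}\{\pm(t-t_1)\}$ in their notation, have the same frequency $w$.
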